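# Fixed points of products of metric projections and firmly nonexpansive-like mappings in uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uniformly convex and uniformly smooth Banach spaces in which every finite product of metric projections onto bounded closed convex sets has a fixed point. They are exactly the spaces that have Kalton's property (L) and whose weakly null sequences satisfy the parallelogram law asymptotically. Some of them are not isomorphic to a Hilbert space. In these spaces, all finite compositions and convex combinations of everywhere defined firmly nonexpansive-like mappings are demiclosed and have a fixed point in each invariant bounded closed convex set. In every other uniformly convex and uniformly smooth space, some finite product of metric projections onto bounded closed convex sets moves every point by at least 1. In infinite-dimensional $L_p$ spaces, $1<p<\infty$, $p\ne2$, a product of three such projections can already be free of fixed points.

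**Keywords:** Banach space, fixed point, metric projection, firmly nonexpansive-like mapping, demiclosedness, inconsistent feasibility problem.

**2020 MSC:** 47H10, 47H09, 47H05, 46B20.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$. Convex sets are always assumed nonempty, and $P_C$ denotes the metric projection onto a closed convex set $C$.

**Definition 1.1.** A mapping $T:E\to E$ is called

1. *firmly nonexpansive-like*, or of type (P) [2], if
$$\langle Tx-Ty,\;J(x-Tx)-J(y-Ty)\rangle\ge0,\qquad \forall x,y\in E;$$
2. *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Metric projections and metric resolvents of maximal monotone operators are firmly nonexpansive-like [2]. Iterative methods for problems with several constraints compose and average such mappings, which leads to the following class.

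**Definition 1.2.** Let $\mathcal P(E)$ be the smallest class of self-mappings of $E$ that contains the firmly nonexpansive-like mappings and is closed under compositions and convex combinations. Countable convex combinations are allowed for families that are uniformly bounded on bounded sets.

Song [16] used compositions and countable convex combinations to solve fixed point and split feasibility problems involving a firmly nonexpansive-like mapping. There the iteration runs in a Hilbert space, and the fixed points of the combined mappings are identified under the assumption that a common solution exists. We ask whether combined mappings have fixed points at all when the space is not Hilbert and the constraints may be inconsistent. For projections, this asks whether bounded closed convex sets $C_1,\dots,C_m$ have a *cycle*, that is, points with $x_i=P_{C_i}x_{i-1}$ and $x_m=x_0$.

In Hilbert space cycles exist, by the theorem of Gubin, Polyak and Raik [10] or by Browder's fixed point theorem [5]. Bauschke [4] proved that $\inf_x\|x-P_{C_m}\cdots P_{C_1}x\|=0$ there even for unbounded sets; see [6] for a survey. In Banach spaces, Aoyama and Kohsaka [1] proved that a single firmly nonexpansive-like self-mapping of a bounded closed convex set has a fixed point. Two bounded sets always have a cycle, namely a nearest pair, as in Cheney and Goldstein [7]. For three or more sets, however, cycles have no variational characterization [3]. Fixed point theorems for nonexpansive mappings, including the recent one for all reflexive spaces [14], do not settle the question either: in dimension at least three, all metric projections are nonexpansive only in Hilbert spaces [15].

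The next example shows what can go wrong.

**Example 1.3.** In $\ell_3^3$, let $w=(1,1,1)$. Consider the lines parallel to $w$ through $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$. Projecting from each line to the next adds $\tau w$ to the offset from the base point, where $\tau=4-3\sqrt2$ minimizes $|2+\tau|^3+2|1-\tau|^3$. A full sweep therefore translates each line by $3\tau w\ne0$.

For bounded sets in finite dimension, Brouwer's theorem gives a cycle despite such a drift. The infinite-dimensional case is decided by the following condition.

**Definition 1.4.** The space $E$ satisfies *condition* (A) if, for all $x\in E$ and all weakly null sequences $\{u_n\}$ and $\{v_n\}$:

- **(A1)** $\|u_n+v_n\|^2+\|u_n-v_n\|^2-2\|u_n\|^2-2\|v_n\|^2\to0$;
- **(A2)** $\|u_n\|-\|v_n\|\to0$ implies $\|x+u_n\|-\|x+v_n\|\to0$.

Condition (A2) is Kalton's property (L) [12].

Our main result, Theorem 3.6, is a dichotomy for uniformly convex and uniformly smooth spaces.

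- If (A) holds, every member of $\mathcal P(E)$ is demiclosed and has a fixed point in each invariant bounded closed convex set.
- If (A) fails, some finite product $\Phi$ of metric projections onto bounded closed convex sets satisfies $\|x-\Phi x\|\ge1$ for all $x\in E$. Moreover, some product of three such projections is not demiclosed.

The number of factors of $\Phi$ in our construction depends on $E$. Section 4 shows that in infinite-dimensional $L_p$, $p\ne2$, three sets can already fail to have a cycle. To our knowledge, neither the characterization nor this example was known.

The positive half is a Galerkin argument of the kind familiar from monotone operator theory. For the negative half, we make metric projections carry out a combinatorial rule that has no approximately stationary state. The rule is modelled on the fixed point free mapping of Lin and Sternfeld [13].

## 2. Preliminaries

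Unless stated otherwise, $E$ is from now on uniformly convex and uniformly smooth. Then $J$ is a homogeneous, strictly monotone bijection onto $E^*$ and is uniformly continuous on bounded sets. For a closed convex set $D$ and $y\in D$,
$$y=P_Dx\iff\langle z-y,J(x-y)\rangle\le0\quad\forall z\in D. \tag{2.1}$$
For bounded sequences,
$$\langle x_n-y_n,Jx_n-Jy_n\rangle\to0\ \Longrightarrow\ \|x_n-y_n\|\to0. \tag{2.2}$$
See [17, 18] for these facts.

In a normed space, write $x\perp y$ if $\|x+ty\|\ge\|x\|$ for all real $t$. In a smooth space this means $\langle y,Jx\rangle=0$.

**Lemma 2.1** (James [11]). *Suppose that in a normed space of dimension at least three, $x\perp z$ and $y\perp z$ always imply $x+y\perp z$. Then the norm comes from an inner product.*

**Lemma 2.2** (cf. [2]). *Every firmly nonexpansive-like mapping $T:E\to E$ is continuous and is bounded on bounded sets.*

*Proof.* With $r=x-Tx$ and $r'=x'-Tx'$, we have
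$$(\|r\|-\|r'\|)^2\le\langle r-r',Jr-Jr'\rangle\le\|x-x'\|(\|r\|+\|r'\|).$$
Fixing $x'$ gives boundedness, and then (2.2) gives continuity. ∎

**Lemma 2.3.** *For all $R,\varepsilon>0$ there is $\xi>0$ with the following property. Let $D$ be closed and convex, $y\in D$, $\|x-y\|\le R$ and $\|x'-x\|\le\xi$. If $\langle z-y,J(x-y)\rangle\le\xi$ for all $z\in D$, then $\|P_Dx'-y\|\le\varepsilon$.*

*Proof.* Put $y'=P_Dx'$, $r=x-y$ and $r'=x'-y'$. Then $\|r'\|\le R+\xi$, and (2.1) gives $\langle y'-y,Jr-Jr'\rangle\le\xi$. Since $r-r'=(x-x')+(y'-y)$,
$$\langle r-r',Jr-Jr'\rangle\le\xi+\xi(2R+\xi).$$
Now apply (2.2). ∎

**Lemma 2.4.** *Let $\{v_{i,n}\}_n$ be finitely many weakly null sequences, let $\{g_{j,n}\}_n$ be finitely many bounded sequences, and let $\eta>0$. There is an infinite set $\Lambda\subset\mathbb N$ such that*
$$\Big|\Big\langle v_{i,m},J\Big(\sum_j a_jg_{j,n}\Big)\Big\rangle\Big|\le\eta$$
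*for all $i$, all distinct $m,n\in\Lambda$, and all $a_j\in[-1,1]$.*

*Proof.* By uniform continuity of $J$, it suffices to treat a finite net of coefficient vectors, with a smaller $\eta$. By successive extraction, it then suffices to treat one weakly null sequence $\{v_n\}$ and one bounded sequence $\{f_n\}\subset E^*$.

Pass to a subsequence with $f_n\rightharpoonup f$ and $|\langle v_n,f\rangle|<\eta/2$ for all $n$. If $n_1,\dots,n_k$ have been chosen, every large $n$ satisfies $|\langle v_n,f_{n_j}\rangle|\le\eta$ and $|\langle v_{n_j},f_n\rangle|\le\eta$ for $j\le k$. This defines $\Lambda$ inductively. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\widetilde E$ consists of the classes $[x_n]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_n\|$. It is uniformly convex and uniformly smooth, and its duality mapping is given by
$$\langle[y_n],J[x_n]\rangle=\lim_{\mathcal U}\langle y_n,Jx_n\rangle .$$
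Identify $E$ with the constant sequences. Let $W$ be the closed subspace of classes whose weak limit along $\mathcal U$ is zero. Then
$$\widetilde E=E\oplus W,\qquad \langle w,Jx\rangle=0\quad(x\in E,\ w\in W). \tag{2.3}$$
If $E$ is finite-dimensional, then $W=\{0\}$. Otherwise $\dim W\ge3$, because a normalized basic sequence $\{e_n\}$ is weakly null and gives independent classes $[e_{3n}]$, $[e_{3n+1}]$, $[e_{3n+2}]$.

Bounded separable subsets of $E$ are weakly metrizable. Hence finitely many scalar or weak limits along $\mathcal U$ can be realized along one subsequence. Passing to subsequences in both directions, we obtain two reformulations:

- (A1) holds if and only if $W$ is a Hilbert space.
- (A2) holds if and only if $\|x+u\|=\|x+v\|$ whenever $x\in E$, $u,v\in W$ and $\|u\|=\|v\|$.

When $W$ is a Hilbert space, its inner product is written $(\cdot\mid\cdot)$.

## 3. Main results

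Let $F$ be a smooth, strictly convex Banach space and let $0\ne w\in F$. Put $N_w=\{r\in F:\langle w,Jr\rangle=0\}$. For each $r\in F$, the function
$$t\mapsto\langle w,J(r+tw)\rangle \tag{3.1}$$
is the derivative of the strictly convex coercive function $\frac12\|r+tw\|^2$. It is therefore strictly increasing and has exactly one zero.

We say that $w$ *admits a drift* if there are $r_1,r_2,r_3\in F$ with
$$r_1+r_2+r_3=0,\qquad \langle w,Jr_i\rangle>0\quad(i=1,2,3).$$

**Lemma 3.1.** *If $N_w$ is not closed under addition, then $w$ admits a drift.*

*Proof.* Take $a,b\in N_w$ with $a+b\notin N_w$. Write $-(a+b)=c+3\tau w$ with $c\in N_w$. Then $\tau\ne0$, and after changing all signs we may assume $\tau>0$. The vectors $a+\tau w$, $b+\tau w$ and $c+\tau w$ have the required properties. ∎

**Lemma 3.2.**

(a) *If (A) holds, then $\langle w,J(x+v)\rangle$ and $(w\mid v)$ have the same sign for all $x\in E$ and $v,w\in W$.*

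(b) *If (A) fails, there are $\theta\in(0,1]$, a weakly null sequence of unit vectors $\{w_n\}$, and weakly convergent sequences $\{r_{i,n}\}_n$ in the unit ball such that*
$$r_{1,n}+r_{2,n}+r_{3,n}=0,\qquad\langle w_n,Jr_{i,n}\rangle\ge\theta\quad(i=1,2,3).$$
*Moreover, the weak limit of $\{r_{3,n}\}$ can be taken nonzero.*

*Proof.* (a) Assume $w\ne0$ and write $v=v_0+tw$ with $(v_0\mid w)=0$. By (A2), the function $s\mapsto\|x+v_0+sw\|$ is even, so $x+v_0\in N_w$. Since (3.1) is strictly increasing, $\langle w,J(x+v)\rangle$ has the sign of $t$.

(b) Suppose that no nonzero $w\in W$ admits a drift in $\widetilde E$. By Lemma 3.1, each $N_w\subset\widetilde E$ is closed under addition. By Lemma 2.1, $W$ is a Hilbert space. If $x\in E$ and $(v\mid w)=0$, then both $x$ and $v$ lie in $N_w$, so $\langle w,J(x+v)\rangle=0$. Thus $v\mapsto\|x+v\|^2$ has zero derivative along every circle in $W$ centred at $0$. This gives (A), a contradiction.

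Hence some unit vector $w\in W$ admits a drift $r_1,r_2,r_3$. By adding a small vector of $E$ to $r_3$ and subtracting it from $r_2$, we may assume that $r_3\notin W$. Rescale so that $\|r_i\|<1$. Choose unit representatives of $w$ and representatives of the $r_i$ with sum zero, and pass to a subsequence. ∎

**Lemma 3.3.** *Assume (A), and let $T\in\mathcal P(E)$. Then $T$ is continuous and is bounded on bounded sets. Let $\{x_n\}$ be bounded, and write $[x_n]=x+w$ and $[Tx_n]=y+w'$ according to (2.3). Then $\|w'\|\le\|w\|$, and equality implies $w'=w$ and $y=Tx$.*

*Proof.* The stated properties are preserved by composition. They are also preserved by the convex combinations $\sum\eta_iT_i$ of Definition 1.2, where we may assume $\eta_i>0$. Indeed, the series converges uniformly on bounded sets, and
$$\|w'\|\le\sum\eta_i\|w_i'\|\le\|w\|.$$
Equality forces $\|w_i'\|=\|w\|$ for every $i$.

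So let $T$ be firmly nonexpansive-like. Lemma 2.2 gives continuity and boundedness. Put $r=[x_n-Tx_n]=(x-y)+(w-w')$, and let $a\in E^*$ be the weak limit of $J(x_n-Tx_n)$ along $\mathcal U$. For every $z\in E$, the defining inequality gives in the limit
$$\langle w',Jr\rangle+\langle y-Tz,\;a-J(z-Tz)\rangle\ge0 .$$
For $z=y+J^{-1}a$, this becomes
$$\langle w',Jr\rangle\ge\big\langle (z-Tz)-J^{-1}a,\;J(z-Tz)-a\big\rangle\ge0. \tag{3.2}$$
By Lemma 3.2(a), $(w'\mid w-w')\ge0$. Therefore
$$\|w'\|^2+\|w-w'\|^2\le\|w\|^2 .$$
If $\|w'\|=\|w\|$, then $w'=w$. Consequently $r=x-y$, $a=J(x-y)$ and $z=x$. The left side of (3.2) now vanishes by (2.3), and strict monotonicity of $J$ gives $Tx=y$. ∎

We next set up the combinatorial rule. Let $\delta=10^{-3}$ and
$$K=\Big\{t=(t_n)_{n\ge1}:\ t_n\ge0,\ \sum_{n\text{ odd}}t_n\le1,\ \sum_{n\text{ even}}t_n\le1\Big\}.$$
Put $d(t,s)=\sup_n|t_n-s_n|$ and $B(t)=\{s\in K:d(t,s)\le\delta\}$.

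A sequence $\{U_n\}_{n\ge1}$ of subsets of $K$ is *admissible* if no ball $B(t)$ meets two of them whose indices are distinct and of equal parity. A point $s\in K$ *obeys $\{U_n\}$ at $t$* if, for every $n$,
$$B(t)\subset U_n\ \Rightarrow\ s_n=1,\qquad B(t)\cap U_n=\emptyset\ \Rightarrow\ s_n=0 .$$

**Lemma 3.4.** *There is an admissible sequence $\{U_n\}$ such that $d(s,t)\ge\delta$ whenever $s$ obeys $\{U_n\}$ at $t$.*

*Proof.* Let $\Delta$ consist of the points of $K$ supported in a pair of consecutive integers. For $t\in\Delta$, put $\rho(t)=\max_nt_n$ and, if $t\ne0$,
$$\tau(t)=\frac{\sum_n nt_n}{\sum_nt_n}+12\rho(t)-9 .$$
If $t_k=\rho(t)>0$, then
$$|\tau(t)-(k+12\rho(t)-9)|\le\tfrac12. \tag{3.3}$$
We also have, for $t,t'\in\Delta$,
$$\rho(t)\ge\tfrac14,\quad d(t,t')\le6\delta\ \Longrightarrow\ |\tau(t)-\tau(t')|\le32\,d(t,t')<\tfrac12. \tag{3.4}$$
To see this, choose $k$ with $t_k=\rho(t)$. Both points are supported in $\{k-1,k,k+1\}$, where the first term of $\tau$ equals
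$$k+\frac{t_{k+1}-t_{k-1}}{t_{k-1}+t_k+t_{k+1}} .$$
This changes by at most $20\,d(t,t')$, while $12\rho$ changes by at most $12\,d(t,t')$.

Define
$$V_1=\{t\in\Delta:\rho(t)\le\tfrac14\ \text{ or }\ \tau(t)\le\tfrac32\},$$
$$V_n=\{t\in\Delta:\rho(t)\ge\tfrac12,\ |\tau(t)-n|\le\tfrac12\}\qquad(n\ge2).$$
Let $U_n$ consist of the points of $K$ within $2\delta$ of some point of $V_n$.

Suppose that $m\ge n+2$, $t\in V_m$, $t'\in V_n$ and $d(t,t')\le6\delta$. Then $\rho(t')>\frac14$, so $\tau(t')\le n+\frac12\le\tau(t)-1$, contrary to (3.4). Hence no ball $B(t)$ meets both $U_m$ and $U_n$ when $|m-n|\ge2$. In particular, $\{U_n\}$ is admissible.

Now suppose that $s$ obeys $\{U_n\}$ at $t$ and $d(s,t)<\delta$. By the preceding paragraph, $s\in\Delta$.

If $s\in V_n$ for some $n$, then $B(t)\subset U_n$, so $s_n=1$. By (3.3), $\tau(s)\ge n+\frac52$, which contradicts $s\in V_n$.

Thus $s$ belongs to no $V_n$, and so $\frac14<\rho(s)<\frac12$ and $\tau(s)>\frac32$. Choose $k$ with $s_k=\rho(s)$. By (3.3), $\tau(s)\le k-\frac52$, and in particular $k\ge2$. Since $s_k>0$, the ball $B(t)$ meets $U_k$. Hence $s$ is within $4\delta$ of a point of $V_k$, at which $\tau\ge k-\frac12$. This contradicts (3.4). ∎

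Suppose now that (A) fails. With the sequences of Lemma 3.2(b), put $\sigma=\theta/8$ and, for a parameter $\kappa\in[0,1]$,
$$u_{0,n}=w_n,\quad u_{1,n}=w_n-\sigma r_{1,n},\quad u_{2,n}=w_n+\sigma r_{3,n},\quad u_{3,n}=(1+\sigma\kappa)w_n. \tag{3.5}$$
For $i=1,2,3$, the differences $u_{i-1,n}-u_{i,n}$ are $\sigma r_{1,n}$, $\sigma r_{2,n}$ and $\sigma(r_{3,n}-\kappa w_n)$. Let $\bar u_i$ be the weak limit of $\{u_{i,n}\}_n$. Then
$$\|u_{i,n}-w_n\|\le\sigma,\qquad\|\bar u_i\|\le\sigma,\qquad \bar u_0=\bar u_3=0,\qquad\bar u_2\ne0. \tag{3.6}$$

The next lemma realizes every admissible sequence by metric projections.

**Lemma 3.5.** *Suppose that (A) fails. There are $M\ge12/\delta$ and mappings $e,e':K\to E$ with weakly compact convex ranges such that the following hold.*

(a) *$\|e(t)-e(s)\|\ge d(t,s)-\delta/2$ for all $s,t\in K$.*

(b) *For every admissible $\{U_n\}$ there is a finite product $\Psi$ of metric projections onto bounded closed convex sets with this property: if $t\in K$ and $\|x-Me(t)\|\le2$, then $\|\Psi x-Me'(s)\|\le2$ for some $s$ that obeys $\{U_n\}$ at $t$.*

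(c) *Statement (b) also holds with $e$ and $e'$ interchanged.*

*Proof.* One projection will record the new state at a small scale in unused coordinates. The drift will then enlarge this record until the old state is negligible.

*Step 1: constants and coordinates.* By uniform continuity of $J$, choose $\kappa\in(0,1]$ such that $\langle w_n,J(r_{3,n}-\kappa w_n)\rangle\ge\theta/2$ for all $n$. Put $q=1+\sigma\kappa>1$ and
$$\Theta_{i,n}=\operatorname{conv}\{0,\bar u_i,u_{i,n}\}.$$
Thus $\Theta_{0,n}=[0,w_n]$ and $\Theta_{3,n}=q\Theta_{0,n}$. For $z\in\{0,\bar u_i\}$, (3.6) gives
$$\langle u_{i,n}-z,\;J(u_{i-1,n}-u_{i,n})\rangle\ge\sigma(\theta/2-4\sigma)=0 .$$
By (2.1),
$$P_{\Theta_{i,n}}u_{i-1,n}=u_{i,n},\qquad P_{\Theta_{i,n}}0=0\qquad(i=1,2,3). \tag{3.7}$$

Choose $\omega\in(0,1)$ such that unit vectors $x,y$ with $\|x-y\|\ge\delta/7$ satisfy $\|x+y\|\le2-2\omega$. Put $\varepsilon=\omega/12$, and choose $N\in\mathbb N$ such that
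$$M:=\varepsilon q^N\ge\max\{64/\omega,\ 12/\delta\}.$$
Let $0<\eta\le\delta/600$. One more smallness requirement on $\eta$, depending only on $E$, $M$ and $N$, is imposed in Step 3. Lemma 2.4 gives an infinite set $\Lambda$ such that
$$|\langle u_{k,m}-\bar u_k,\;J(y-y')\rangle|\le\eta \tag{3.8}$$
whenever $m\ne n$ belong to $\Lambda$, $0\le k\le3$, $1\le i\le 3$, $y\in\Theta_{i-1,n}$ and $y'\in\Theta_{i,n}$. In particular, $|\langle w_m,Jw_n\rangle|\le\eta$, and hence
$$\Big\|\sum_{m\in\Lambda}a_mw_m\Big\|\ge\|a\|_\infty-\eta\|a\|_1\qquad(a\in\ell_1(\Lambda)). \tag{3.9}$$

Split $\{w_m\}_{m\in\Lambda}$ into two infinite sequences $\{v_n\}_{n\ge0}$ and $\{v_n'\}_{n\ge0}$, and set
$$e(t)=v_0+\sum_{n\ge1}t_nv_n,\qquad e'(t)=v_0'+\sum_{n\ge1}t_nv_n' .$$
Since $\{w_m\}$ is weakly null, the map $a\mapsto\sum a_mw_m$ is weak\*-to-weak continuous on $\ell_1(\Lambda)$. So $e(K)$ and $e'(K)$ are weakly compact and convex. Inequality (3.9) gives (a), and also $\frac12\le\|e(t)\|\le3$.

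Put $\hat e(t)=e(t)/\|e(t)\|$. We claim that
$$d(t,t')>\delta\ \Longrightarrow\ \|\hat e(t)-\hat e(t')\|\ge\delta/7. \tag{3.10}$$
Let $\alpha=1/\|e(t)\|$ and $\alpha'=1/\|e(t')\|$. The coefficient sequence $a$ of the difference has entries $\alpha-\alpha'$ and $\alpha t_n-\alpha't_n'$. Therefore $\alpha|t_n-t_n'|\le2\|a\|_\infty$ for all $n$, and so $\|a\|_\infty\ge\delta/6$. Since $\|a\|_1\le12$, (3.9) proves (3.10).

*Step 2: recording the new state.* Let $\{U_n\}$ be admissible. Define
$$c(t)=\hat e(t)+\varepsilon\Big(v_0'+\sum_{n:\,t\in U_n}v_n'\Big),\qquad D=\overline{\operatorname{conv}}\;c(K).$$
The sum has at most two terms, so $D$ lies in the ball of radius $2$.

Let $\|x-Me(t)\|\le2$ and $p=P_Dx$. Then $\|(x-p)-Me(t)\|\le4$, and in particular $x\ne p$. The norm-one functional $f=J(x-p)/\|x-p\|$ attains its maximum over $D$ at $p$. Moreover,
$$f(Me(t))\ge M\|e(t)\|-8,\qquad\text{so}\qquad f(\hat e(t))\ge1-16/M .$$
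If $t'\notin B(t)$, then (3.10) gives $f(\hat e(t'))+f(\hat e(t))\le2-2\omega$. Hence
$$f(c(t'))\le f(c(t))-2\omega+32/M+6\varepsilon\le f(p)-\omega .$$
In any sequence of convex combinations of points of $c(K)$ that converges to $p$, the total weight of these points $c(t')$ therefore tends to zero. Thus $p\in\overline{\operatorname{conv}}\;c(B(t))$.

By admissibility, there are an odd index $n_1$ and an even index $n_2\ge2$ such that $B(t)$ meets no $U_n$ with $n\notin\{n_1,n_2\}$. Consequently,
$$p=z+\varepsilon\big(v_0'+\beta_1v_{n_1}'+\beta_2v_{n_2}'\big),\qquad z\in\overline{\operatorname{conv}}\;\hat e(K),\quad \beta_1,\beta_2\in[0,1]. \tag{3.11}$$
Here $\beta_l=1$ if $B(t)\subset U_{n_l}$, and $\beta_l=0$ if $B(t)\cap U_{n_l}=\emptyset$. Also $\|z\|\le1$, and $z=\sum_{n\ge0} a_nv_n$ for some $a$ with $\|a\|_1\le6$.

*Step 3: enlarging the record.* Let $\Gamma\subset\Lambda$ be the index set of one of the three families
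$$\{v_0'\},\qquad\{v_1',v_3',\dots\},\qquad\{v_2',v_4',\dots\}.$$
Put $L=6+2M$ and
$$Z_\Gamma=\Big\{\sum_{m\in\Lambda\setminus\Gamma}a_mw_m:\ \|a\|_1\le L\Big\}.$$
For $0\le j<N$ and $i=1,2,3$, define the bounded closed convex set
$$D_{\Gamma,j,i}=\overline{\operatorname{conv}}\Big(Z_\Gamma+\varepsilon q^j\bigcup_{m\in\Gamma}\Theta_{i,m}\Big).$$
Let $\Psi$ be $P_D$ followed by the $9N$ projections onto these sets. The three sets $\Gamma$ are treated in turn, and for each of them the pairs $(j,i)$ are taken in lexicographic order.

We compare the orbit of $p$ with a model orbit. Write $\lambda=\varepsilon q^j$. The model step corresponding to $D_{\Gamma,j,i}$ is
$$\zeta+\lambda y\ \longmapsto\ \zeta+\lambda y',\qquad y'=P_{\Theta_{i,n}}y,$$
where $\zeta\in Z_\Gamma$, $n\in\Gamma$ and $y\in\Theta_{i-1,n}$. Here $n$ is the index of the term of (3.11) belonging to $\Gamma$, and $\zeta$ is the current sum of the other terms. Their coefficients have $\ell_1$-norm at most $L$ throughout.

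By (3.7), three consecutive model steps replace $\lambda\beta w_n$ by $\lambda q\beta'w_n$, where $\beta'\in[0,1]$ and $\beta'=\beta$ if $\beta\in\{0,1\}$. Thus the model orbit of $p$ ends at
$$z+Me'(s),\qquad\text{where $s\in K$ obeys $\{U_n\}$ at $t$.} \tag{3.12}$$

It remains to estimate the error. Let $m\in\Gamma$ and $y_1=\alpha\bar u_i+\beta u_{i,m}\in\Theta_{i,m}$. If $m=n$, then $\langle y_1-y',J(y-y')\rangle\le0$. If $m\ne n$, write
$$y_1=(\alpha+\beta)\bar u_i+\beta(u_{i,m}-\bar u_i).$$
The first summand lies in $\Theta_{i,n}$, so (2.1) and (3.8) give $\langle y_1-y',J(y-y')\rangle\le\eta$. For $\zeta_1\in Z_\Gamma$, (3.8) with $k=0$ gives $|\langle\zeta_1-\zeta,J(y-y')\rangle|\le2L\eta$. Therefore
$$\big\langle h-(\zeta+\lambda y'),\;J(\lambda y-\lambda y')\big\rangle\le(2LM+M^2)\eta\qquad\forall h\in D_{\Gamma,j,i}.$$
In addition, $\zeta+\lambda y'\in D_{\Gamma,j,i}$ and $\|\lambda y-\lambda y'\|\le4M$.

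Put $\xi_{9N}=1$. Going backwards, let $\xi_{k-1}$ be the number supplied by Lemma 2.3 for $R=4M$ and accuracy $\xi_k$. Our last requirement on $\eta$ is
$$(2LM+M^2)\eta\le\min_k\xi_k .$$
By induction, the true and model orbits are within $\xi_k$ of each other after $k$ steps. Hence $\Psi x$ is within $1$ of the point (3.12). Since $\|z\|\le1$, this proves (b). The construction is symmetric in $\{v_n\}$ and $\{v_n'\}$, which gives (c). ∎

**Theorem 3.6.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space. The following are equivalent.*

(i) *$E$ satisfies condition (A).*

(ii) *Every $T\in\mathcal P(E)$ is demiclosed and has a fixed point in every bounded closed convex set $C$ with $T(C)\subset C$.*

(iii) *Every finite product of metric projections onto bounded closed convex sets has a fixed point.*

(iv) *Every such product $\Phi$ satisfies $\inf_{x\in E}\|x-\Phi x\|=0$.*

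(v) *Every product of three such projections is demiclosed.*

*Proof.* **(i) ⇒ (ii).** Suppose that $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$. In the notation of Lemma 3.3, we have $w'=w$ and $y=x$. Hence $Tx=x$, and $T$ is demiclosed.

Let $T(C)\subset C$. Since $T$ is continuous, the smallest closed convex invariant set containing a given point is separable. We may therefore assume that $C$ is separable. Let $C_n$ be the convex hull of the first $n$ points of a dense sequence in $C$. Brouwer's theorem gives points $x_n=P_{C_n}Tx_n$.

Write $[x_n]=x+w$ and $[Tx_n]=y+w'$, and note that $x,y\in C$. By (2.1) and density,
$$\big\langle x+w-z,\;J\big((y-x)+(w'-w)\big)\big\rangle\ge0\qquad\forall z\in C. \tag{3.13}$$
Taking $z=x$ and using Lemma 3.2(a), we get $(w\mid w'-w)\ge0$. Hence $\|w'\|\ge\|w\|$, and Lemma 3.3 gives $w'=w$ and $y=Tx$. Taking $z=y$ in (3.13) and using (2.3), we obtain $-\|x-y\|^2\ge0$. Thus $Tx=x$.

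**(ii) ⇒ (iii) ⇒ (iv) and (ii) ⇒ (v).** These are immediate, since a product of projections maps its last set into itself.

**(iv) ⇒ (i).** Suppose that (A) fails, and take $M,e,e'$ from Lemma 3.5. Let $\Psi_1$ be the product given by part (b) for the sequence $\{U_n\}$ of Lemma 3.4. Let $\Psi_2$ be the product given by part (c) for the admissible sequence
$$U_n'=\{t\in K:t_n\ge3/4\}.$$
If $s'$ obeys $\{U_n'\}$ at $s$, then $s_n'=s_n$ whenever $s_n\in\{0,1\}$. Put
$$C=Me(K),\qquad\Phi=\Psi_2\Psi_1P_C .$$

Let $x\in E$ and write $P_Cx=Me(t)$. Applying Lemma 3.5 twice, we find $s'\in K$ that obeys $\{U_n\}$ at $t$ and satisfies $\|\Phi x-Me(s')\|\le2$. By Lemma 3.4, $d(s',t)\ge\delta$. Since $Me(s')\in C$,
$$\|x-Me(t)\|\le\|x-Me(s')\|\le\|x-\Phi x\|+2 .$$
Lemma 3.5(a) now gives
$$6\le M\delta/2\le\|Me(t)-Me(s')\|\le2\|x-\Phi x\|+4 .$$
Thus $\|x-\Phi x\|\ge1$ for every $x\in E$, and (iv) fails.

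**(v) ⇒ (i).** Suppose that (A) fails, and use (3.5) with $\kappa=0$, so that $u_{3,n}=w_n$. By Lemma 2.4, after passing to a subsequence we have $|\langle w_m,Jr_{i,n}\rangle|\le\theta/2$ for $m\ne n$. Let $B_E$ be the closed unit ball, and set
$$C_i=\overline{\operatorname{conv}}\big(\{u_{i,n}\}_n\cup\sigma B_E\big)\quad(i=1,3),\qquad C_2=\overline{\operatorname{conv}}\,\{u_{2,n}\}_n .$$
Since $\bar u_2\ne0$, discarding finitely many indices ensures that $0\notin C_2$.

Every generating point $z$ of $C_i$ other than $u_{i,n}$ is within $\sigma$ of $0$ or of some $w_m$ with $m\ne n$. Hence
$$\langle u_{i,n}-z,Jr_{i,n}\rangle\ge\theta-\theta/2-2\sigma>0 .$$
By (2.1), $P_{C_i}u_{i-1,n}=u_{i,n}$. So every $w_n$ is a fixed point of $T=P_{C_3}P_{C_2}P_{C_1}$.

On the other hand, $P_{C_1}0=0$. Since $\bar u_2\in C_2$, we have $0<\|P_{C_2}0\|\le\sigma$, and therefore $T0=P_{C_2}0\ne0$. As $w_n\rightharpoonup0$, the mapping $T$ is not demiclosed. ∎

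## 4. An extension of our main results

Two bounded closed convex sets always have a cycle. We now show that in the classical spaces three sets need not.

**Theorem 4.1.** *Let $1<p<\infty$. Let $F$ be a smooth, strictly convex Banach space of dimension at least three whose norm does not come from an inner product. Let $E$ be any strictly convex reflexive space containing $\ell_p(F)$ isometrically. Then there are bounded closed convex sets $C_1,C_2,C_3\subset E$ such that $P_{C_3}P_{C_2}P_{C_1}$ has no fixed point.*

*In particular, this holds in every infinite-dimensional $L_p(\mu)$ with $1<p<\infty$ and $p\ne2$.*

*Proof.* By Lemmas 2.1 and 3.1, some $w\in F$ admits a drift $r_1,r_2,r_3$. Put
$$u_0=u_3=w,\qquad u_1=w-\sigma r_1,\qquad u_2=w+\sigma r_3 .$$
For small $\sigma>0$, we have $\langle u_i,J(u_{i-1}-u_i)\rangle>0$ for $i=1,2,3$. Hence $t\mapsto\|u_{i-1}-tu_i\|$ attains its minimum at a number $\lambda_i>1$.

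Let $h(t)=\|u_2-tw\|^p$. For $\nu\ge0$, let $\gamma(\nu)$ be the minimizer of $h(t)+\nu|t|^p$. Since $h'(0)<0$, we have $\gamma(\nu)>0$. The equation $h'(\gamma)+p\nu\gamma^{p-1}=0$ shows that $\gamma$ is strictly decreasing. Thus $G=\lambda_1\lambda_2\gamma$ is positive and strictly decreasing, with $G(0)=\lambda_1\lambda_2\lambda_3>1$.

For $a\in\ell_p$ and $u\in F$, write $a\otimes u=(a_nu)_n\in\ell_p(F)$. Put $b_n=2^{-n-2}$ and $c_n=1+1/n$, and define
$$\begin{aligned}
C_1&=\{\lambda_1\,a\otimes u_1:\ \|a\|_p\le2,\ a_n\ge b_n\text{ for all }n\},\\
C_2&=\{\lambda_1\lambda_2\,a\otimes u_2:\ \|a\|_p\le2\},\\
C_3&=\Big\{t\otimes w:\ \sum_nc_n|t_n|^p\le1\Big\}.
\end{aligned}$$

Suppose that $x=t\otimes w\in C_3$ is a fixed point. Put $a_n=\max\{t_n,b_n\}>0$, so that $\|a\|_p\le2$. Minimizing in each coordinate gives
$$P_{C_1}x=\lambda_1\,a\otimes u_1,\qquad P_{C_2}P_{C_1}x=\lambda_1\lambda_2\,a\otimes u_2 .$$
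The projection onto $C_3$ is a convex problem with one constraint, and it satisfies Slater's condition. So it has a Lagrange multiplier $\nu\ge0$, which vanishes if the constraint is inactive. Minimizing the Lagrangian in each coordinate and using homogeneity, we get
$$t_n=G(\nu c_n)\,a_n\qquad\forall n .$$
Since $t_n\le a_n$, we have $G(\nu c_n)\le1$ for all $n$. Hence $\nu>0$, and
$$G(\nu c_n)<G(\nu c_{n+1})\le1 .$$
Therefore $0<t_n<a_n$, which means $0<t_n<b_n$ for all $n$. Then $\sum c_n|t_n|^p<1$, so $\nu=0$, a contradiction.

Finally, every infinite-dimensional $L_p(\mu)$ contains $\ell_p=\ell_p(\ell_p^3)$ isometrically. ∎

We do not know whether three sets suffice for the absence of cycles in every uniformly convex and uniformly smooth space that fails (A).

## 5. Applications

We first apply Theorem 3.6 to systems of monotone inclusions.

**Theorem 5.1.** *Let $E$ be uniformly convex and uniformly smooth. Then (A) holds if and only if, for every $m$ and all maximal monotone operators $A_1,\dots,A_m\subset E\times E^*$ with $\operatorname{dom}A_m$ bounded, the system*
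$$J(x_{i-1}-x_i)\in A_ix_i\quad(i=1,\dots,m),\qquad x_0=x_m \tag{5.1}$$
*has a solution.*

*Proof.* The metric resolvents $Q_i=(I+J^{-1}A_i)^{-1}$ are everywhere defined and firmly nonexpansive-like [2]. Solutions of (5.1) correspond to fixed points of $Q_m\cdots Q_1$, and this product maps $E$ into the bounded set $\overline{\operatorname{conv}}\,\operatorname{dom}A_m$. So (A) gives a solution by Theorem 3.6(ii). Conversely, normal cone operators of bounded closed convex sets turn (5.1) into statement (iii) of that theorem. ∎

Taking $A_i=\mu_i\partial f_i$ gives the corresponding result for convex minimization. Let $f_1,\dots,f_m$ be proper, lower semicontinuous and convex, with $\operatorname{dom}f_m$ bounded, and let $\mu_i>0$. Under (A), there are points satisfying
$$x_i=\arg\min_{y\in E}\Big\{f_i(y)+\frac{\|y-x_{i-1}\|^2}{2\mu_i}\Big\},\qquad x_0=x_m .$$

We next consider split constraints $x\in C$ and $S_ix=T_iS_ix$. The implicit cyclic scheme for these constraints has a stationary sweep even when they are inconsistent.

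**Theorem 5.2.** *Let $E,F_1,\dots,F_m$ be uniformly convex and uniformly smooth, and assume that $E$ satisfies (A). Let $C\subset E$ be bounded, closed and convex. For each $i$, let $S_i:E\to F_i$ be bounded and linear, let $T_i:F_i\to F_i$ be firmly nonexpansive-like, and let $\mu_i>0$. Then there are $x_0,\dots,x_m\in E$ with*
$$J(x_{i-1}-x_i)=\mu_iS_i^*J_{F_i}(S_ix_i-T_iS_ix_i)\quad(i=1,\dots,m),\qquad x_0=P_Cx_m .$$

*Proof.* The operator $J_{F_i}(I-T_i)$ is monotone, by Definition 1.1 and the monotonicity of $J_{F_i}$. It is continuous by Lemma 2.2. Hence $A_i=\mu_iS_i^*J_{F_i}(I-T_i)S_i$ is everywhere defined, continuous and monotone, and therefore maximal monotone. Apply Theorem 5.1 to these operators followed by the normal cone operator of $C$. ∎

## 6. Examples

All spaces in this section are uniformly convex and uniformly smooth, and $p\in(1,\infty)\setminus\{2\}$.

**Example 6.1.** Suppose that there are linear isometries $V_n:E\to E$ with $V_nx\rightharpoonup0$ for every $x$. This holds, for instance, if $E$ has a 1-symmetric basis. Applying (A1) to $V_nx$ and $V_ny$ gives the parallelogram law in $E$. Among such spaces, the statements of Theorem 3.6 therefore hold only in Hilbert spaces.

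**Example 6.2.** The space $\ell_2\oplus_p\ell_2$ fails (A1), as the sequences $(e_n,0)$ and $(0,e_n)$ show. Letting $p\to2$, we see that an arbitrarily small renorming of $\ell_2$ can produce a product of projections onto bounded closed convex sets that has no approximate fixed points.

**Example 6.3.** The space $\mathbb R\oplus_p\ell_2$ satisfies (A). Indeed, weakly null sequences lie asymptotically in $\ell_2$, and for such a sequence
$$\|(a,h)+u_n\|^p=|a|^p+(\|h\|^2+\|u_n\|^2)^{p/2}+o(1).$$
The space $(\mathbb R\oplus_p\ell_2)\oplus_2\ell_2$ has a hyperplane isometric to $\ell_2$, so it satisfies (A1). It fails (A2), because
$$\|(1,e_n,0)\|^2=2^{2/p}\ne2=\|(1,0,e_n)\|^2 .$$
Thus (A2) cannot be omitted from Theorem 3.6. Neither can (A1), since $\ell_p$ satisfies (A2).

**Example 6.4.** Let $p_k=2+1/k$, choose integers $d_k$ with $d_k^{1/2-1/p_k}\to\infty$, and put
$$E=\Big(\sum_{k\ge1}\ell_{p_k}^{d_k}\Big)_{\ell_2}.$$
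The summands and their duals have a common modulus of convexity, so $E$ and $E^*$ are uniformly convex [9]. The Banach–Mazur distances of the summands from Euclidean spaces are unbounded, so $E$ is not isomorphic to a Hilbert space.

Weakly null sequences in $E$ are asymptotically supported in the tails of the sum. Hence
$$\|x+u_n\|^2-\|x\|^2-\|u_n\|^2\to0,$$
which gives (A2). In the $k$-th summand, the two sides of the parallelogram law differ by a factor of at most $2^{1-2/p_k}$ [8]. This factor tends to $1$, which gives (A1). All the statements of Theorem 3.6 therefore hold in $E$.
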